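# The first fractional exponent of a convex quadratically constrained program, and convex quadratic lifts of piecewise nonsingular plane sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $v(x)$ be the optimal value of a convex quadratically constrained convex programming (CQCCP) problem whose right-hand side is moved by $x\ge 0$ in a fixed direction. Assume only that $v$ is finite for small $x$ and has a finite right derivative at $0$. We determine exactly which rational numbers $q$ and $p$ occur as the first exponent above one and the first non-integer exponent in the expansion of $v$. The conditions are that $q$ is a power of two and that the fractional parts of $p,2p,4p,\dots$ never exceed $(p-q)/2$. For $q=2$, the exponents $22/7$ and $10/3$ occur and $16/5$ does not. As a consequence, some convex quartic in two variables cannot be modeled by convex quadratic constraints, whatever auxiliary variables are used. We also characterize the projections of CQCCP feasible sets among the plane convex bodies bounded by finitely many segments and nonsingular algebraic arcs. Corners and points of zero curvature are allowed.

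**Key words:** Degeneracy, optimal value function, central path, Puiseux series, convex quadratically constrained programming, extended formulations.

**AMS subject classification:** 90C20, 90C25, 90C31, 14P10.

## 1 Introduction

This paper is about the singularities that a degenerate CQCCP problem can have, and about the limits they place on what such problems can model.

Da Cruz Neto, Ferreira and Monteiro [5] singled out a class of semidefinite programs without strict complementarity whose central path converges with order $\sqrt\nu$ and is analytic in $\nu^{1/4}$. They characterized the CQCCP problems in this class and showed that some lie outside it. Wang and Pang [14] proved error bounds with exponents $2^{-d}$ for convex quadratic systems, and Sturm [13] did so for linear matrix inequalities. Basu and Mohammad-Nezhad [1] bounded the denominators of the exponents along a general semidefinite central path. First and second order expansions of optimal values are treated by Bonnans and Shapiro [4]. These works do not say which fractional powers a CQCCP problem can produce beyond the leading term.

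We settle this question for the first fractional power of the optimal value $v$, assuming that $v$ and its right derivative are finite. If $x^q$ is the first nonlinear term and $x^p$ the first term with a non-integer exponent, then the coefficient of $x^p$ is negative and

$$
q\in\{2,4,8,\dots\},\qquad \operatorname{fr}(2^ip)\le \frac{p-q}{2}\quad\text{for all } i\ge0, \tag{1}
$$

where $\operatorname{fr}$ denotes the fractional part. Conversely, every such pair with $p$ rational and non-integer occurs in an explicit problem. Thus the gap $p-q$ always exceeds $1$, and it can be any non-integer rational above $2$. Between $1$ and $2$ its possible values form an infinite nowhere dense set. In that range, (1) says that the binary expansion of $(p-q)/2$ dominates all its shifts, a type of condition familiar from Parry [10]. The restriction on $q$ is to be expected from [14]. The main point is the restriction on $p$.

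There are no such restrictions in second-order cone programming, since Scheiderer [11] proved that every closed convex semialgebraic plane set is second-order cone representable. See Helton and Nie [7] and Scheiderer [12] for smooth bodies in higher dimension, and Del Pia and Poskin [6] for mixed binary representations with one convex quadratic inequality. Our second theorem is a counterpart of [11] for convex quadratic constraints. A plane convex body bounded by finitely many segments and nonsingular algebraic arcs is representable if and only if every tangent line to an arc has contact order a power of two and leaves all nonsingular real points of the corresponding curve on one side.

Some ideas are borrowed. Testing representability with real-linear maps on fields of series is due to Bodirsky, Kummer and Thom [3], who use completely positive maps for semidefinite representations. Scheiderer [12] writes tangents as combinations of squared differences; in our setting the coefficients may depend only on the point of tangency. We pass from such identities to a lift by the moment construction, as in Lasserre [8].

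The paper is arranged as follows. Subsection 1.1 fixes notation. Section 2 introduces the problem and our assumption. Section 3 derives an inequality satisfied by all value functions. Section 4 proves the classification (1) and draws consequences for the central path and for functions of several variables. Section 5 contains technical results on plane curves, and Section 6 proves the representation theorem.

### 1.1 Notation and terminology

A *CQ set* is a set $C=\{w\in\Re^N: f_k(w)\le0,\ k=1,\dots,m\}$, where

$$f_k(w)=\|B_kw\|^2+a_k^Tw+\alpha_k$$

and $B_k$ may be zero. A *shadow* is the image of a CQ set under an affine map. Finite intersections, Minkowski sums, affine images and affine preimages of shadows are shadows.

We write $\mathcal P$ for the ring of real Puiseux series $z=\sum_{e\ge0}z_ex^e$ that converge for small $x\ge0$. The exponents of each series are rational and have a common denominator. The *order* of $z\ne0$ is its least exponent, and $z\ge0$ means that $z(x)\ge0$ for small $x>0$. We use two standard facts: semialgebraic maps have semialgebraic sections, and a bounded semialgebraic function on $(0,\epsilon)$ agrees near $0$ with an element of $\mathcal P$. For background see [2].

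## 2 Preliminaries

In this section we state the perturbed problem and bring lifts into a convenient form.

Given convex quadratic functions $f_0,\dots,f_m$ and $b\in\Re^m$, let

$$
v(x)=\inf\{f_0(w):\ f_k(w)\le xb_k,\ k=1,\dots,m\}. \tag{2}
$$

We call $v$ a *value function*. It is convex and semialgebraic. Linear equations can be written as pairs of inequalities, so $x\mapsto\inf\{y:(x,y)\in K\}$ is a value function for every plane shadow $K$. In Sections 3 and 4 we make the following assumption.

**A1)** $v$ is finite on some interval $[0,x_0]$ with $x_0>0$, and its right derivative $v'(0)$ is finite.

This holds, for instance, if the unperturbed problem has a Slater point and a finite optimal value. Under **A1**, for small $x\ge0$,

$$
v(x)=v(0)+v'(0)x+\sum_{e>1}c_ex^e. \tag{3}
$$

If the sum is not zero, we denote its least exponent by $q$. Convexity gives $c_q>0$. If the sum has a non-integer exponent, we denote the least one by $p$ and say that $v$ has *type* $(q,p)$.

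The closedness assertion of the next lemma is known; see Luo and Zhang [9].

**Lemma 1.** Every nonempty shadow can be written as $\pi(C)$, where $C$ is a CQ set with a Slater point, $\pi$ is affine, and bounded sets have bounded preimages in $C$. In particular, shadows are closed.

*Proof.* Take a representation with $N+m$ minimal. Then $C$ has nonempty interior and no $f_k$ is identically zero. Hence a generic interior point is a Slater point.

If some bounded set has an unbounded preimage, then $C$ has a recession direction $d\neq0$ along which $\pi$ is constant. Thus $B_kd=0$ and $a_k^Td\le0$ for all $k$. A constraint with $a_k^Td<0$ can be deleted without changing the image, since moving along $d$ restores it. If there is no such constraint, $C$ can be replaced by $C\cap d^\perp$. Both cases contradict minimality. □

## 3 A test for value functions

The idea of this section is to perturb a curve of optimal solutions by acting linearly on its Puiseux coefficients. For an $\Re$-linear map $L:\mathcal P\to\mathcal P$, put

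$$\Gamma_L(z)=L(z^2)-2zLz .$$

This is the carré du champ expression of diffusion theory. If $L1=0$, it is unchanged when a constant is added to $z$.

**Lemma 2.** Let $v$ be a value function satisfying **A1**. There is a finite set $\mathcal Z\subset\mathcal P$ of nonzero series of positive order with the following property. If $L1=Lx=0$ and $\Gamma_L(z)\ge0$ for all $z\in\mathcal Z$, then $Lv\ge0$.

*Proof.* The set of $(x,y)$ for which some $w$ satisfies $f_0(w)\le y$ and the constraints of (2) is a shadow. Write it as $\pi(C)$ as in Lemma 1, with $\pi=(\pi_1,\pi_2)$. For the rest of the proof, $f_k$ denotes the constraints of $C$.

Since $\pi(C)$ is closed, there is a semialgebraic curve $w(x)\in C$ with $\pi(w(x))=(x,v(x))$. It is bounded, so its coordinates lie in $\mathcal P$. Let $\mathcal Z$ consist of the nonzero coordinates of the vectors $B_k(w-w(0))$, where $w(0)$ is the constant term of $w$.

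For small $x>0$, the active constraints are those with $f_k(w)=0$ in $\mathcal P$. Applying $L$ to this identity gives

$$0=\nabla f_k(w)^TLw+\sum_j\Gamma_L\big((B_kw)_j\big).$$

Hence $\nabla f_k(w)^TLw\le0$ for every active $k$.

The point $w(x)$ minimizes $\pi_2-v'(x)\pi_1$ over $C$, and $C$ has a Slater point. So there are multipliers $\lambda_k(x)\ge0$, supported on the active constraints, with

$$\nabla\pi_2-v'(x)\nabla\pi_1=-\sum_k\lambda_k(x)\nabla f_k(w(x)).$$

Taking the inner product with $(Lw)(x)$ gives $Lv-v'\,Lx\ge0$, and $Lx=0$. □

The simplest tests act diagonally. Let $\mu$ be a real function on the nonnegative rationals with at most polynomial growth and $\mu(0)=\mu(1)=0$. Define $L_\mu$ termwise by $L_\mu x^e=\mu(e)x^e$. Then

$$
\Gamma_{L_\mu}(z)=\sum_{a,b}z_az_b\,[\mu(a+b)-\mu(a)-\mu(b)]\,x^{a+b}. \tag{4}
$$

**Lemma 3.** Let $v$ satisfy **A1** and not be affine for small $x\ge0$. Then:

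i) $q$ is a power of two;

ii) for each positive integer $D$, the first term of (3) whose exponent is not in $D^{-1}\mathbb Z$, if there is one, has a negative coefficient.

*Proof.* For i), put $\mu(2^j)=j2^j$ for $j\in\mathbb Z$, and $\mu(e)=-1$ for all other $e>0$. Then $\mu(2a)>2\mu(a)$ for all $a>0$. The leading term of (4) is therefore positive for every $z\in\mathcal Z$. Lemma 2 gives $\mu(q)c_q\ge0$, which proves i).

For ii), put $\mu=0$ on $D^{-1}\mathbb Z$ and $\mu=-1$ elsewhere. The bracket in (4) vanishes when $a$ or $b$ lies in $D^{-1}\mathbb Z$. So either (4) is zero, or its leading term is $z_b^2[\mu(2b)+2]x^{2b}>0$, where $b$ is the least exponent of $z$ outside $D^{-1}\mathbb Z$. Lemma 2 gives $L_\mu v\ge0$, which is ii). □

## 4 Classification of the first fractional exponent

We now prove that (1) describes the possible types. Necessity requires a test that is not diagonal, and sufficiency follows from an explicit construction.

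**Lemma 4.** If $v$ satisfies **A1** and has type $(q,p)$, then (1) holds.

*Proof.* By Lemma 3 we have $q=2^l$ with $l\ge1$, $r:=p-q>0$ and $c_p<0$. Suppose that $\operatorname{fr}(2^ip)>r/2$ for some $i\ge0$. We construct a map $L=L_\mu+L'$ that contradicts Lemma 2.

*The diagonal part.* Put $\mu=0$ at the integers and $\mu=-1$ on $(0,1)$. For a non-integer $e>1$, put $\mu(e)=3^{-i}$, where $i\ge0$ is least with $\operatorname{fr}(2^ie)>r/2$. If there is no such $i$, put $\mu(e)=-1$. Then $\mu$ has period one on $[1,\infty)$, and $\mu(p)>0$. Moreover,

$$
\mu(2b)>2\mu(b)\quad\text{if } 0<b<1,\ \text{ or if } b>1 \text{ and } 0<\operatorname{fr}(b)\le r/2 . \tag{5}
$$

Indeed, in these cases either $\mu(b)=-1\le\mu(2b)$, or $\mu(2b)=3\mu(b)>0$.

*The correction.* Let $n$ be a common denominator for the exponents of $v$ and of the series in $\mathcal Z$. Let $M\ge q$ exceed the orders of these series. Define

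$$I_i=[2^i,2^{i+1})\quad(0\le i<l-1),\qquad I_{l-1}=[2^{l-1},M].$$

Choose rational numbers $1/n>\delta_0>\dots>\delta_{l-1}>0$ and put

$$\beta_i=x^{\,r+2^{i+1}+\delta_i}.$$

For $i\ge1$ we then have

$$
\beta_i=o(\beta_{i-1}),\qquad x^{2^i}\beta_{i-1}=o(\beta_i). \tag{6}
$$

For a small real $\tau>0$, define $L'x^e=\tau^e\beta_i$ if $e/2\in I_i$, and $L'x^e=0$ if $e/2$ lies in none of the intervals. This defines $L'$ on $\mathcal P$, because only finitely many terms of a series contribute. Clearly $L1=Lx=0$.

*Positivity.* Let $z\in\mathcal Z$ have order $a$. If $a<1$, then by (4) and (5) the series $\Gamma_{L_\mu}(z)$ is positive of order $2a<2$. Since $\Gamma_{L'}(z)=\mathcal O(\beta_0)=o(x^2)$, we get $\Gamma_L(z)>0$.

Now let $a\in I_i$. Then $L'(z^2)=(\theta+o(1))\beta_i$, where $\theta$ is the value at $x=\tau$ of the sum of those terms of $z^2$ whose exponents lie in $2I_i$. This sum contains the leading term of $z^2$, so $\theta>0$ for small $\tau$. One $\tau$ serves for all of $\mathcal Z$.

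Also $L'z=\mathcal O(\beta_{i-1})$ if $i\ge1$, and $L'z=\mathcal O(\beta_0)$ if $i=0$. Since $z=\mathcal O(x^{2^i})$, (6) gives $zL'z=o(\beta_i)$ in both cases. Hence

$$
\Gamma_{L'}(z)=(\theta+o(1))\beta_i>0 . \tag{7}
$$

By periodicity, the bracket in (4) vanishes whenever one of the two exponents is an integer. If all exponents of $z$ are integers, then $\Gamma_{L_\mu}(z)=0$. Otherwise, let $b$ be the least non-integer exponent of $z$, so that

$$\Gamma_{L_\mu}(z)=z_b^2[\mu(2b)-2\mu(b)]x^{2b}+o(x^{2b}).$$

If $\operatorname{fr}(b)\le r/2$, this is positive by (5). If $\operatorname{fr}(b)>r/2$, then $2b>2^{i+1}+r$. In that case $2b\ge2^{i+1}+r+1/n$, and so $\Gamma_{L_\mu}(z)=o(\beta_i)$. Together with (7), this shows that $\Gamma_L(z)>0$ in all cases.

*Conclusion.* Every exponent of $v$ other than $0$ and $1$ is at least $2^l$. Thus $L'v=\mathcal O(\beta_{l-1})=o(x^p)$, and

$$Lv=\mu(p)c_px^p+o(x^p)<0 .$$

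This contradicts Lemma 2. □

**Lemma 5.** Let $p$ be a non-integer rational number with denominator $n$ such that $(2,p)$ satisfies (1), and put $\eta=1/n$. There is a value function with

$$
\Big|v(x)-x^2+\frac{x^p}{2p}\Big|\le x^{p+\eta}\qquad\text{for small } x\ge0 . \tag{8}
$$

*Proof.* Note that $p>2$. Let $\mathcal E$ be the finite set of those $e\in(1,p]$ that are integers or are congruent to some $2^ip$ modulo one. It contains $2$ and $p$. Each $e\in\mathcal E$ has the following properties:

- either $2e\in\mathcal E$ or $2e>p$;
- if $e>2$, then $e-1\in\mathcal E$;
- if $e<2$, then $2e=2+2\operatorname{fr}(e)\le p$ by (1), so $2e\in\mathcal E$.

We use variables $w_1$, $w_e$ for $e\in\mathcal E$, and $\omega$, with the convention that $w_e$ means $\omega$ when $e>p$. Fix $\delta>0$ with $4p\delta^\eta\le1$. Let $v(x)$ be the optimal value of

$$
\begin{aligned}
\min\quad & w_2+\omega-w_p/(2p)\\
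\text{s.t.}\quad & w_1=x,\quad \omega\ge0,\quad 0\le w_e\le\delta^e && (e\in\mathcal E),\\
& w_e^2\le w_{2e} && (e\in\{1\}\cup\mathcal E,\ e<2),\\
& (w_1-w_{e-1})^2\le w_2-2w_e+w_{2e-2} && (e\in\mathcal E,\ e>2).
\end{aligned}
$$

For $0\le x\le\delta$, the point $w_e=x^e$, $\omega=x^{p+\eta}$ is feasible. This gives the upper bound in (8).

For the lower bound, take any feasible point and put

$$G=w_2-x^2+\omega\ge0,\qquad M=\max_{e\in\mathcal E}w_e^{1/e}\in[x,\delta].$$

Because of the constraints $w_e^2\le w_{2e}$, the maximum is attained at some $e\ge2$. If $e=2$, then $M(M-x)\le M^2-x^2\le G$. If $e>2$, the last constraint gives

$$M^e\le xM^{e-1}+G+M^{2e-2},$$

where $2e-2\ge e+\eta$. Multiplying by $M^{p-e}\le1$, we obtain in both cases

$$M^{p-1}(M-x)\le G+M^{p+\eta}.$$

Now $M^p-x^p\le pM^{p-1}(M-x)$ and $M^{p+\eta}-x^{p+\eta}\le2\delta^\eta(M^p-x^p)$. Therefore

$$M^p-x^p\le p\,(G+x^{p+\eta})+\tfrac12(M^p-x^p).$$

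It follows that $w_p\le M^p\le x^p+2p(G+x^{p+\eta})$. The objective equals $x^2+G-w_p/(2p)$, so the lower bound in (8) holds. □

**Theorem 1.** Let $q>1$ and $p\notin\mathbb Z$ be rational. There is a value function satisfying **A1** of type $(q,p)$ if and only if (1) holds. For every such function, $c_p<0$.

*Proof.* Necessity and the sign of $c_p$ follow from Lemmas 3 and 4.

Conversely, suppose that (1) holds with $q=2^l$. Then $(2,p-q+2)$ also satisfies (1). Let $v_0$ be the value function given by Lemma 5 for this pair. Add variables $t_1,\dots,t_l$, require $t_1$ to be at least the old objective and $t_{j+1}\ge t_j^2$, and minimize $t_l$. Since $v_0\ge0$ near zero, the new value is

$$v_0(x)^{q/2}=x^q-cx^p+o(x^p)$$

with $c>0$. □

We can now justify the description of the gaps $r=p-q$ given in the introduction. The case $i=0$ of (1) excludes $r<1$, and every non-integer rational $r>2$ is allowed. The values $r=1+1/(2^j-1)$, $j\ge2$, are allowed and tend to $1$. Every compact interval $[r_0,r_1]\subset(1,2)$ with $r_0<r_1$ contains an open interval on which some $\operatorname{fr}(2^ir)$ exceeds $r_1/2$. So the allowed gaps are nowhere dense in $(1,2)$. In particular, whether or not a fractional exponent is present,

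$$
v(x)=v(0)+v'(0)x+c_qx^q+\mathcal O(x^{q+1}). \tag{9}
$$

**Example 1.** Repeated squaring turns $\min_w\{w^4+(x-w)^8\}$ into a CQCCP problem. Its value is $x^8-6\cdot2^{1/3}x^{28/3}+\cdots$. The fractional parts in (1) are $1/3$ and $2/3$, and the bound is $2/3$. For $q=2$, the exponents $22/7$ and $10/3$ satisfy (1). The exponent $16/5$ does not, because $\operatorname{fr}(64/5)=4/5>3/5$.

The leading exponent determines the order of the slacks along the central path, with no assumption on the degeneracy.

**Corollary 1.** Suppose that $f_0-\nu\sum_{k=1}^m\log(-f_k)$ has a minimizer $w(\nu)$ for every $\nu>0$. As $\nu\downarrow0$, each slack $-f_k(w(\nu))$ has exact order $1$ or $\nu^{2^{-j}}$ for some integer $j\ge0$.

*Proof.* Put $s_k=-f_k$ and $\lambda_k=\nu/s_k(w(\nu))$. The point $w(\nu)$ minimizes $f_0-\sum\lambda_ks_k$, so every feasible $w$ satisfies

$$f_0(w(\nu))+\sum_k\lambda_ks_k(w)\le f_0(w)+m\nu .$$

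Fix $k$, and let $\sigma(\nu)$ be the supremum of $s_k$ over the feasible points that are $\nu$-optimal. The last inequality gives

$$\sigma(\nu)/(m+1)\le s_k(w(\nu))\le\sigma(m\nu).$$

Take $b_k=-1$ in (2), with all other entries of $b$ zero. Then **A1** holds and $\sigma(\nu)=\sup\{x\ge0:v(x)\le v(0)+\nu\}$. This has order $1$ if $v$ is constant for small $x\ge0$, order $\nu$ if $v'(0)>0$, and order $\nu^{1/q}$ otherwise. Now apply Lemma 3. □

The restriction on $p$ yields an obstruction in any number of variables that leading exponents along lines do not detect.

**Corollary 2.** Let $f$ be strictly convex and of class $C^4$ on a compact box with $0$ in its interior, and suppose that its epigraph over the box is a shadow. If $\nabla^2f(0)h=0$, then $\nabla^3f(0)[h,\cdot,\cdot]=0$.

*Proof.* We may assume that $f(0)=0$ and $\nabla f(0)=0$. For any $h$ in the kernel of $\nabla^2f(0)$, the function $\nabla^2f(\cdot)[h,h]$ has a minimum at $0$. Hence $\nabla^3f(0)[h,h,\cdot]=0$.

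Suppose that $\nabla^3f(0)[h,g,g]\neq0$ for some $g$. Then $g$ is not in the kernel. After rescaling $g$ and $h$,

$$F(x,z):=f(xg+zh)=x^2-x^2z+\mathcal O(|x|^3+z^4).$$

The function $v(x)=\min_zF(x,z)$ is a value function. By strict convexity, its minimizer $z(x)$ tends to $0$. Convexity gives

$$F(x,0)\ge v(x)\ge F(x,0)+F_z(x,0)z(x)=x^2+o(x^2).$$

So $v(x)=x^2+\mathcal O(x^3)$ by (9). This contradicts $F(x,x^{3/4})=x^2-x^{11/4}+\mathcal O(x^3)$. □

**Example 2.** Let $f(x,z)=x^2+x^2z+(x^2+z^2)^2$. Then

$$\nabla^2f\succeq\begin{pmatrix}2+2z+4z^2&2x\\2x&4x^2\end{pmatrix}\succeq0 .$$

Since $f$ is affine on no line, it is strictly convex. By Corollary 2, its epigraph is not a shadow over any box around the origin.

## 5 Some technical results on plane curves

This section prepares both directions of Theorem 2. Throughout, $P\in\Re[x,y]$ is irreducible of degree at least two, $\mathbb F$ is the field of fractions of $\Re[x,y]/(P)$, and

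$$Z=\{u\in\Re^2:\ P(u)=0,\ \nabla P(u)\ne0\}.$$

An *arc* is a subset of $Z$ homeomorphic to $[0,1]$. Suppose that an arc $A$ lies in the boundary of a convex body $K$. For $u\in A$, let $\ell_u$ be the affine function with unit gradient that vanishes on the tangent to $Z$ at $u$ and is nonnegative on $K$. It depends continuously on $u$.

The first lemma rests on the classical count of real roots modulo two.

**Lemma 6.** If $K$ is a shadow, then $\ell_u\ge0$ on $Z$ for every $u\in A$.

*Proof.* Let $K=\pi(C)$. Given $u\in A$, choose a minimal index set $J$ such that $\ell_u\circ\pi\ge0$ on $C_J=\{w:f_k(w)\le0,\ k\in J\}$.

Every $w\in C_J\cap\pi^{-1}(u)$ satisfies $f_k(w)=0$ for all $k\in J$. Otherwise $w$ would be a local, hence global, minimizer of $\ell_u\circ\pi$ on some $C_{J\setminus\{k\}}$, contradicting minimality. This fiber is therefore a nonempty convex algebraic set, and so it is an affine subspace. Setting suitable coordinates to zero reduces it to one point.

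Consequently, there is a finite list of real algebraic sets $V$ such that the semialgebraic sets

$$A_V=\{u\in A:\ \ell_u\circ\pi\ge0\text{ on }V,\ \ V\cap\pi^{-1}(u)\text{ is a single point}\}$$

cover $A$. We claim that if $A_V$ is infinite, then $\pi(V)$ contains all but finitely many points of $Z$. The lemma follows from this by continuity.

On some open subarc of $A_V$, the unique preimage $\sigma(u)\in V$ is an analytic function of $u$. Its coordinates generate a finite extension of $\mathbb F$. Choose a primitive element $\theta=\sum c_i\sigma_i$ with $c_i\in\Re$. Let $\chi\in\mathbb F[T]$ be its minimal polynomial, and write $\sigma_i=R_i(\theta)$ with $R_i\in\mathbb F[T]$.

Modulo $\chi$, the vector $R(T)$ satisfies the equations of $V$, as well as $\pi(R(T))=(x,y)$ and $\sum c_iR_i(T)=T$. For all but finitely many $u\in Z$, these identities can be specialized at $u$, and the specialized polynomial $\chi_u$ has simple roots. For such $u$, the map $R$ sends the real roots of $\chi_u$ injectively into $V\cap\pi^{-1}(u)$.

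On the subarc, $\chi_u$ thus has exactly one real root, namely $\theta(u)$. Hence $\chi$ has odd degree. So every $\chi_u$ has a real root, and the claim follows. □

For the rest of the section, assume that $0\in Z$ and that near $0$ the curve is the graph of

$$y=\phi(x)=x^q+\mathcal O(x^{q+1}),\qquad q\ge2.$$

Let $\mathcal R\subset\mathbb F$ be the ring of fractions whose denominator does not vanish at $0$. It is a discrete valuation ring with uniformizer $x$. An inequality between elements of $\mathcal R$ is understood to hold at all but finitely many points of $Z$.

**Lemma 7.** Every nonnegative $g\in\mathcal R$ is a sum of squares in $\mathcal R$.

*Proof.* Let $g\neq0$. After removing an even power of $x$, we may assume that $g=g_1/g_2$, where $g_1,g_2$ are polynomials that do not vanish at $0$. The polynomial $G=g_1g_2(\partial P/\partial y)^2$ is nonnegative on the whole real zero set of $P$, and $G(0)>0$.

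By the Positivstellensatz [2, Corollary 4.4.3], there are sums of squares $\sigma_1,\sigma_2$ and an integer $j\ge0$ with $\sigma_1G\equiv G^{2j}+\sigma_2$ modulo $P$. Then $\sigma_1(0)>0$, so $G=\sigma_1(G^{2j}+\sigma_2)/\sigma_1^2$ is a sum of squares in $\mathcal R$. Finally, $g$ differs from $G$ by the square of a unit. □

For small $t>0$, put $u=(t,\phi(t))$. For $g\in\mathcal R$, write $\Delta g=g-g(u)$. Then

$$
\Delta(gh)=\Delta g\,\Delta h+g(u)\Delta h+h(u)\Delta g. \tag{10}
$$

Let $\mathcal Q$ be the convex cone of those families of elements of $\mathcal R$, indexed by small $t>0$, that have the form

$$\sum_j\lambda_j(t)(\Delta z_j)^2,\qquad \lambda_j(t)\ge0,$$

with finitely many $z_j\in\mathcal R$ *independent of $t$*. Call a family *critical* if its member with index $t$ has zero derivative along $Z$ at $u$. Products $\Delta g\,\Delta h$ are critical. We will use the stereographic coordinates

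$$\xi=(\xi_0,\xi_1,\xi_2)=\frac{(x^2+y^2,\ x,\ y)}{1+x^2+y^2},\qquad\text{for which }\ \|\xi\|^2=\xi_0 .$$

**Lemma 8.** Let $z_j\in\mathcal R$ be finitely many elements. Let $E=\sum_jc_j(t)\Delta z_j$ be critical, with $c_j(t)\to0$ as $t\downarrow0$. Then

$$\|\Delta\xi\|^2+\sum_j(\Delta z_j)^2+E\in\mathcal Q.$$

*Proof.* It is enough to write the family as $\Delta h^TG(t)\Delta h$, where $h$ is a fixed tuple in $\mathcal R$ and $G(t)$ tends to a positive definite matrix. Indeed, after a constant linear change of $h$, the matrix $G(t)$ is diagonally dominant for small $t$. The form is then a nonnegative combination of the $(\Delta h_i)^2$ and the $(\Delta(h_i\pm h_j))^2$.

Let $\mathcal A_D\subset\mathcal R$ be the space of polynomials in $\xi$ of degree at most $D$. Since $(x,y)=(\xi_1,\xi_2)/(1-\xi_0)$, for large $D$ we can write $z_j=g_j/h_j$ with $g_j,h_j\in\mathcal A_D$ and $h_j(0)\ne0$. By (10),

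$$\Delta z_j=\frac{\Delta g_j-z_j(u)\Delta h_j-\Delta h_j\Delta z_j}{h_j(u)} .$$

Hence $E=E_t(\xi)+\sum_jo(1)\Delta h_j\Delta z_j$. Here $E_t$ is a polynomial in three variables of bounded degree, with coefficients $o(1)$. It vanishes at $\xi(u)$, and its gradient there is normal to the curve $\xi(Z)$.

The two polynomials

$$\|\xi\|^2-\xi_0,\qquad (1-\xi_0)^{\deg P}\,P\Big(\frac{\xi_1}{1-\xi_0},\frac{\xi_2}{1-\xi_0}\Big)$$

vanish on $\xi(Z)$ and have independent gradients at $0$. After subtracting $o(1)$ multiples of them, we may assume that $\nabla E_t(\xi(u))=0$. By Taylor's formula, $E_t(\xi)$ is then a sum of terms $o(1)\Delta\xi_i\Delta g$ with fixed $g\in\mathcal A_D$, where we enlarge $D$ if necessary.

It remains to express $\|\Delta\xi\|^2$. Raise the identity

$$1=\tfrac12\big(1+(2\xi_0-1)^2+4\xi_1^2+4\xi_2^2\big)$$

to the power $D-1$. This gives $1=\sum_k\psi_k^2$, where the $\psi_k$ span $\mathcal A_{D-1}$. Therefore

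$$\|\Delta\xi\|^2=\sum_{i,k}(\psi_k\Delta\xi_i)^2 .$$

Let $\zeta$ be a basis of $\{g\in\mathcal A_D:g(0)=0\}$. Each $\psi_k\Delta\xi_i$ lies in $\mathcal A_D$ and vanishes at $u$. So it is a combination of the entries of $\Delta\zeta$, with coefficients continuous in $t$. At $t=0$ these functions span the same space as $\zeta$. Thus $\|\Delta\xi\|^2=\Delta\zeta^TG_0(t)\Delta\zeta$ with $G_0(0)\succ0$.

For $h=(\zeta,z)$ we now obtain $G(t)=\operatorname{Diag}(G_0(0),I)+o(1)$, as required. □

The next result treats a point of possibly zero curvature. The tangent at that point may touch the curve elsewhere, and the curve may be unbounded.

**Proposition 1.** Put $T_t=\Delta y-\phi'(t)\Delta x$. Suppose that $q$ is a power of two and that $T_t\ge0$ on $Z$ for all small $t\ge0$. Then the family $T_t$ belongs to $\mathcal Q$.

*Proof.* Note that $y=T_0\ge0$ on $Z$.

*An approximate $q$-th root of $y$.* Let $s_0=x+\cdots$ be the Taylor polynomial of degree $q$ of $x(\phi(x)/x^q)^{1/q}$. Then $s_0^q=y(1+yW)$ for some $W\in\mathcal R$. Put

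$$s=\frac{s_0}{1+y(2+W^2)},\qquad Y=y-s^q .$$

Then $s=x+\mathcal O(x^2)$ near the origin, and $Y\in y^2\mathcal R$. On $Z$ we have

$$
s^q\le\frac{y}{1+2y},\qquad Y\ge\frac{2y^2}{1+2y}. \tag{11}
$$

In particular, $s$ is bounded. By Lemma 7, $Y=\sum a_j^2$ with $a_j\in\mathcal R$, and necessarily $a_j(u)=\mathcal O(t^q)$.

*An auxiliary function with a nondegenerate zero.* We claim that, for a large constant $\kappa$ and some $c>0$,

$$
g:=s-x+\kappa(s^2+Y)\ \ge\ c\,(\|\xi\|^2+s^2)\quad\text{on }Z. \tag{12}
$$

On a small square $|x|,|y|<\rho$ this holds for all large $\kappa$, because there $s-x=\mathcal O(x^2)$, while $s^2$ and $\|\xi\|^2$ are comparable to $x^2$. The right side of (12) is bounded, so it remains to bound $g$ away from zero outside the square. Fix $0<\epsilon<\min\{\rho,\phi(\rho),(\rho/2)^q\}$.

If $y\le\epsilon$, then $|x|\ge\rho$, and $T_\rho\ge0$ excludes $x\ge\rho$. So $x\le-\rho$. By (11) we have $|s|\le\rho/2$, and hence $g\ge\rho/2$.If $y\ge\epsilon$, then by (11) the function $Y$ is at least a positive multiple of $1+y$. By $T_\rho\ge0$, the function $x-s$ is at most a multiple of $1+y$. Hence $g\ge1$ for large $\kappa$.

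This proves (12). Lemma 7 now gives

$$g=c\|\xi\|^2+cs^2+\sum_jb_j^2,\qquad b_j\in\mathcal R,\quad b_j(0)=0 .$$

*Decomposition of the tangent.* Since $q$ is a power of two, repeated use of $\Delta(h^2)=(\Delta h)^2+2h(u)\Delta h$ yields

$$\Delta(s^q)=Q_1+\tfrac q2\,s(u)^{q-2}(\Delta s)^2+q\,s(u)^{q-1}\Delta s,\qquad Q_1\in\mathcal Q .$$

Put $\gamma=\phi'(t)=qt^{q-1}+\mathcal O(t^q)$. Substituting $y=s^q+Y$ and $-x=g-s-\kappa(s^2+Y)$ in $T_t$, we get

$$
\begin{aligned}
T_t={}&Q_1+\big(\tfrac q2s(u)^{q-2}-\kappa\gamma\big)(\Delta s)^2+(1-\kappa\gamma)\Delta Y+\gamma\,\Delta g\\
&+\big(qs(u)^{q-1}-\gamma-2\kappa\gamma s(u)\big)\Delta s .
\end{aligned}
$$

The coefficient of $(\Delta s)^2$ is positive for small $t$, and the last coefficient is $\mathcal O(t^q)$.

Let $z$ list all of $\xi_i$, $s$, $a_j$ and $b_j$. Expand $\Delta Y$ and $\Delta g$ by (10), using their representations as sums of squares. Each $(\Delta z_j)^2$ receives a coefficient that is at least a fixed positive multiple of $\gamma$. Each $\Delta z_j$ receives a coefficient $\mathcal O(t^q)$. Thus, for some $c'>0$ and $Q_2\in\mathcal Q$,

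$$T_t=Q_2+c'\gamma\Big(\|\Delta\xi\|^2+\sum_j(\Delta z_j)^2+E\Big),\qquad E=\sum_j\mathcal O(t)\,\Delta z_j .$$

The family $E$ is critical, because $T_t$ and all the squares are. Lemma 8 completes the proof. □

## 6 Plane convex sets with convex quadratic lifts

In this section $K\subset\Re^2$ is a compact convex set with nonempty interior that satisfies the following condition.

**B1)** The boundary of $K$ is a finite union of line segments and arcs $A_i\subset Z_i$. Here $Z_i$ is the set of nonsingular real zeros of an irreducible polynomial $P_i$ of degree at least two.

The *contact order* at $u\in A_i$ is the order of vanishing of $\ell_u$ along $Z_i$ at $u$.

**Theorem 2.** Under **B1**, the set $K$ is a shadow if and only if the following hold for every $i$ and every $u\in A_i$:

i) the contact order at $u$ is a power of two;

ii) $\ell_u\ge0$ on $Z_i$.

*Proof.* Fix $u\in A_i$ and a direction in which the arc leaves $u$. Choose affine coordinates in which $u=0$, the function $y$ is a positive multiple of $\ell_u$, and this part of the arc is the graph of $\phi(x)=x^q+\cdots$ over $[0,\epsilon]$. Then $q$ is the contact order.

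Suppose that $K$ is a shadow. On $[0,\epsilon]$, the function $\phi$ agrees with the value function $\min\{y:(x,y)\in K\}$. So Lemma 3 gives i), and Lemma 6 gives ii).

Conversely, assume i) and ii). By Proposition 1, after decreasing $\epsilon$ we have identities in $\mathcal R$ of the form

$$
T_t=\sum_j\lambda_j(t)\big(z_j-z_j(t,\phi(t))\big)^2,\qquad\lambda_j(t)\ge0,\quad 0<t\le\epsilon. \tag{13}
$$

Consider the linear functionals $\Lambda$ on the span of $1$, $x$, $y$, the $z_j$ and the $z_j^2$ that satisfy

$$\Lambda1=1,\qquad(\Lambda z_j)^2\le\Lambda(z_j^2)\quad\text{for all }j.$$

They form a CQ set. Hence the points $(\Lambda x,\Lambda y)$ form a shadow $S$.

Point evaluations show that $S$ contains all but finitely many points of $Z_i$. Since $S$ is closed, it contains $Z_i$. On the other hand, $\Lambda((z_j-\alpha)^2)\ge(\Lambda z_j-\alpha)^2\ge0$ for every real $\alpha$. By (13) and continuity, $S$ is therefore contained in

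$$H=\{(x,y):\ T_t(x,y)\ge0\ \text{ for }0\le t\le\epsilon\}.$$

The set $H$ is the sum of the graph of $\phi$ over $[0,\epsilon]$ and the cone generated by $(-1,0)$ and $(1,\phi'(\epsilon))$. It is thus also the sum of $S$ and this cone. So $H$ is a shadow, and it contains $K$.

By compactness, finitely many such one-sided neighborhoods cover all the arcs. Intersect the corresponding sets $H$ with the supporting half-planes of the boundary segments. The result is a shadow that contains $K$ and lies in a supporting half-plane of $K$ at every boundary point. It therefore equals $K$. □

**Corollary 3.** Let $f$ be a continuous convex function on a nondegenerate compact interval, made of finitely many rational pieces. Its epigraph is a shadow if and only if the following holds for each non-affine piece $g$ and each $u$ in the closed interval of that piece. The function

$$g(x)-g(u)-g'(u)(x-u)$$

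is nonnegative at every real $x$ where $g$ is defined, and its order of vanishing at $x=u$ is a power of two.

*Proof.* The graph of a rational function is the real zero set of an irreducible polynomial, and all its points are nonsingular. Apply Theorem 2 to the epigraph truncated at a height above $\max f$. The full epigraph is the sum of this set and a vertical ray. □

**Example 3.** On $[-1,1]$, the function $x^4+x^6$ can be modeled exactly by convex quadratic constraints, while $x^6+x^8$ cannot. The function $x^6$ can be modeled on $[1,2]$ but not on $[0,1]$. Neither $x^3$ nor $1/x$ can be modeled on $[1,2]$.

Two questions are left open. For the fractional exponents after the first, we have proved only the sign rule of Lemma 3(ii). Theorem 2 does not cover arcs that meet singular points of their curves. At such points Theorem 1 supplies a further necessary condition, but we do not have a complete criterion.

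## References

[1] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] M. Bodirsky, M. Kummer, and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro, *Asymptotic behavior of the central path for a special class of degenerate SDP problems*, Mathematical Programming, 103 (2005), pp. 487–514.

[6] A. Del Pia and J. Poskin, *Characterizations of mixed binary convex quadratic representable sets*, Mathematical Programming, 177 (2019).

[7] J. W. Helton and J. Nie, *Sufficient and necessary conditions for semidefinite representability of convex hulls and sets*, SIAM Journal on Optimization, 20 (2009), pp. 759–791.

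[8] J. B. Lasserre, *Convex sets with semidefinite representation*, Mathematical Programming, 120 (2009), pp. 457–477.

[9] Z.-Q. Luo and S. Zhang, *On extensions of the Frank–Wolfe theorems*, Computational Optimization and Applications, 13 (1999), pp. 87–110.

[10] W. Parry, *On the β-expansions of real numbers*, Acta Mathematica Academiae Scientiarum Hungaricae, 11 (1960), pp. 401–416.

[11] C. Scheiderer, *Second-order cone representation for convex sets in the plane*, SIAM Journal on Applied Algebra and Geometry, 5 (2021), pp. 114–139.

[12] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121.

[13] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, 10 (2000), pp. 1228–1248.

[14] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, 31 (1994), pp. 1–12.
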